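\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathfrak{L}_n}
\newcommand{\PP}{\mathfrak{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Simpler Proofs of the Fundamental Limit and the Greedy Guarantee
for Growing Linear Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siami and Motee proved two general results on adding $k$ links to a linear
consensus network: a spectral lower bound on the best achievable value of any
systemic performance measure, and a $(1-1/e)$ guarantee for the greedy
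algorithm when the measure has a monotone gradient. We give simpler,
self-contained proofs of both. The lower bound follows from one Gram--Schmidt
orthogonalization and an average over sign changes. Eigenvalue interlacing is
not used, and the augmented network is never diagonalized. The greedy guarantee
follows from the sign of one scalar derivative, and supermodularity becomes a
corollary instead of an intermediate step. The lower bound was originally
stated as a strict inequality. We show that equality can occur, and we prove
strictness for every measure that does not saturate.
\end{abstract}

\section{Introduction}

A network of agents that seek agreement in the presence of noise can be improved
by installing new links. When only $k$ links are affordable, the designer needs
to know how much they can accomplish, and whether choosing them one at a time
comes close to the best choice. Siami and Motee \cite{SM} answered both
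questions for systemic performance measures, which are the monotone, convex, and
orthogonally invariant functions of the Laplacian matrix. Their answers are a
fundamental limit that depends only on the original spectrum
\cite[Th.~2]{SM} and an approximation guarantee for the greedy algorithm
\cite[Th.~10]{SM}. Since \cite{SM} does not single out one of these as its main
theorem, we reprove both.

The fundamental limit was first stated in \cite[Th.~5]{SM14} for sums of convex
functions of the eigenvalues. The proof in \cite{SM} diagonalizes both the
original and the augmented Laplacian. For each index it then intersects three
subspaces to obtain an interlacing inequality. This is the standard short
route to such inequalities; see \cite{IIM}. The recent work \cite{KMSX}, which
gives a sharp bound for a related design problem with a trace budget, also
starts from Weyl's inequalities. The greedy guarantee is obtained in \cite{SM}
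by proving supermodularity on the lattice of weighted graphs and then invoking
the theorem of Nemhauser, Wolsey, and Fisher \cite{NWF}. For trace functions,
the link between monotone derivatives and submodularity appears earlier in
\cite{Sagnol,FG}, and the recent treatment \cite{BBD} also reaches the greedy
guarantee through submodularity.

Our first contribution, in Section~\ref{sec:limit}, is a proof of the
fundamental limit that does not compare two spectra. By convexity, erasing the
off-diagonal entries of a matrix cannot increase a systemic measure. It is
therefore enough to find one orthonormal basis in which the \emph{diagonal
entries} of the augmented Laplacian are small, and Gram--Schmidt provides it.
Averaging over sign changes is the classical pinching argument
\cite{Davis,Bhatia}, and bases adapted to a chain of eigenspaces occur in
Wielandt's minimax principle \cite{Wielandt}. Our part is to combine them so
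that interlacing is no longer needed.

Our second contribution, in Section~\ref{sec:greedy}, is a direct proof of the
greedy guarantee. It rests on the fact that several links together gain no
more than the sum of their separate gains, which we prove by increasing all
their weights simultaneously. That this inequality suffices for the greedy
analysis is the idea behind the submodularity ratio of Das and Kempe \cite{DK}.
The concluding recursion is that of \cite{NWF}, and we include it in full. No
result of \cite{SM}, or of any other reference, is assumed in our proofs.

\section{Preliminaries and Definitions}

\subsection{Mathematical Background}

Graphs are undirected and have positive weights and node set $\{1,\ldots,n\}$,
where $n\ge2$. We write $\one$ for the all-ones vector and
$M_n=I_n-\frac1n\one\one^{\T}$ for the projection onto $\one^\perp$. The
relation $X\preceq Y$ means that $Y-X$ is positive semidefinite.

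Let $\LL$ be the set of Laplacian matrices of connected graphs. It is contained
in the convex set $\PP$ of symmetric matrices that annihilate $\one$ and are
positive definite on $\one^\perp$. The \emph{incidence vector} of a link
$\{i,j\}$ is the difference of the $i$th and $j$th coordinate vectors. A link
with incidence vector $b$ and weight $w$ has Laplacian $w\,bb^{\T}$.

\subsection{Systemic Performance Measures}

A noisy consensus network $\dot x=-Lx+\xi$, $y=M_nx$, is determined by its
Laplacian $L\in\LL$, so performance is measured by a function of $L$.

\begin{definition}[\cite{SM}]\label{def:systemic}
A real-valued function $\rho$ is a \emph{systemic performance measure} if it
has the following properties.
\begin{enumerate}
\item \emph{Monotonicity:} $X\preceq Y$ implies $\rho(Y)\le\rho(X)$.
\item \emph{Convexity:} $\rho$ is a convex function.
\item \emph{Orthogonal invariance:} $\rho(UXU^{\T})=\rho(X)$ for orthogonal $U$.
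\end{enumerate}
\end{definition}

A rotated Laplacian need not be a Laplacian. We therefore regard $\rho$ as
defined, with these properties, on all of $\PP$, as is done implicitly in the
proof of \cite[Th.~1]{SM}. We only use matrices $U$ that fix $\one$. The
Appendix shows that this convention adds no hypothesis.

For an orthonormal basis $q_2,\ldots,q_n$ of $\one^\perp$ and positive numbers
$a_2,\ldots,a_n$, set
\begin{equation}\label{eq:Phi}
\Phi(a_2,\ldots,a_n):=\rho\Big(\sum_{j=2}^n a_j\,q_jq_j^{\T}\Big).
\end{equation}
By Property~3, this value depends neither on the basis nor on the order of the
arguments. Thus $\Phi$ is the spectral function of \cite{SM}. By Property~1, it
is nonincreasing in each argument. Infinite arguments denote the corresponding
monotone limit, which may be $-\infty$.

\section{Growing a Linear Consensus Network}

Fix $L\in\LL$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$
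and orthonormal eigenvectors $u_1,\ldots,u_n$. Let $\EE_c$ be a finite set of
candidate links with weights $\varpi(e)>0$, and let $L_e$ be the Laplacian of
the single link $e$ with weight $\varpi(e)$. For $1\le k\le|\EE_c|$, the growing
problem is to find
\begin{equation}\label{eq:problem}
\mathbf r_k^*(\varpi):=\min_{S\subseteq\EE_c,\ |S|=k}\
\rho\Big(L+\sum_{e\in S}L_e\Big).
\end{equation}

\section{The Fundamental Limit on Achievable Performance}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $\rho$ be a systemic performance measure and let $1\le k\le n-1$. For every
candidate set and all weights,
\begin{equation}\label{eq:limit}
\mathbf r_k^*(\varpi)\ \ge\
\Phi(\lambda_{k+2},\ldots,\lambda_n,
\underbrace{\infty,\ldots,\infty}_{k\text{ times}}).
\end{equation}
The inequality is strict unless the measure \emph{saturates}, meaning that
\[
f(t):=\Phi(\lambda_{k+2},\ldots,\lambda_n,t,\ldots,t)
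\]
is constant for all large $t$. For $k\ge n$, the same statements hold with the
bound $\Phi(\infty,\ldots,\infty)$ and with $f(t)=\Phi(t,\ldots,t)$.

In particular, suppose that $\Phi(a_2,\ldots,a_n)=\sum_{i=2}^n\varphi(a_i)$,
where $\varphi$ is convex, nonincreasing, and tends to $0$ at infinity. Then
\begin{equation}\label{eq:sum}
\mathbf r_k^*(\varpi)\ \ge\ \sum_{i=k+2}^n\varphi(\lambda_i),
\end{equation}
and the inequality is strict if $\varphi$ is strictly decreasing.
\end{theorem}

\begin{IEEEproof}
Let $X=L+\sum_{i=1}^k w_ib_ib_i^{\T}$ attain the minimum in
\eqref{eq:problem}, and suppose that $k\le n-1$. Apply Gram--Schmidt to the $n$
vectors in the first row below, and label the output as in the second row:
\[
\begin{array}{ccccccc}
\one, & b_1, & \ldots, & b_k, & u_n, & \ldots, & u_{k+2},\\
q_1, & q_2, & \ldots, & q_{k+1}, & q_n, & \ldots, & q_{k+2}.
\end{array}
\]
If an input lies in the span of the previous outputs, output any unit vector
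orthogonal to them. Each output is then orthogonal to all earlier inputs, and
$q_2,\ldots,q_n$ is an orthonormal basis of $\one^\perp$. Put
$d_j=q_j^{\T}Xq_j$. For $j\ge k+2$, the vector $q_j$ is orthogonal to every
$b_i$ and to $u_{j+1},\ldots,u_n$, so
\begin{equation}\label{eq:diag}
d_j=q_j^{\T}Lq_j\le\lambda_j .
\end{equation}

Average $UXU^{\T}$ over the $2^{n-1}$ orthogonal matrices with $Uq_1=q_1$ and
$Uq_j=\pm q_j$ for $j\ge2$. The off-diagonal terms cancel, leaving
$\sum_{j\ge2}d_j\,q_jq_j^{\T}$. With $t=\max_j d_j$, we obtain
\[
\rho(X)\ \ge\ \Phi(d_2,\ldots,d_n)\ \ge\ f(t),
\]
first by convexity and invariance, and then by \eqref{eq:diag} and
monotonicity. For $k\ge n$, the inequality $\rho(X)\ge f(t)$ follows directly
from $X\preceq tM_n$ with $t=\tr X$.

Since $f$ is nonincreasing, $f(t)\ge f(\infty)$, with equality only if $f$ is
constant on $[t,\infty)$. This proves \eqref{eq:limit} and the claim about
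strictness. In the decomposable case,
$f(t)=\sum_{i=k+2}^n\varphi(\lambda_i)+\min\{k,n-1\}\,\varphi(t)$,
which gives the last assertion.
\end{IEEEproof}

In \cite[Th.~2]{SM}, inequality \eqref{eq:limit} is printed with a strict sign
for every systemic measure. The next example shows that an exception for
saturating measures is necessary, so Theorem~\ref{thm:limit} is a correction of
that statement on this one point.

\begin{example}
The star with three leaves and unit weights has spectrum $0,1,1,4$. Let the only
candidate be a link of unit weight between two leaves, and let $k=1$. Its
incidence vector is an eigenvector of $L$ for the eigenvalue $1$, so the
augmented spectrum is $0,1,3,4$. For the Hankel norm $\rho=1/(2\lambda_2)$,
which is one of the measures in \cite{SM}, both sides of \eqref{eq:limit} equal
$1/2$. For $\varphi(\lambda)=\max\{2-\lambda,0\}$, both sides of \eqref{eq:sum}
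equal $1$.
\end{example}

\section{The Greedy Approximation Algorithm}\label{sec:greedy}

The greedy algorithm starts from $X_0=L$. For $i=0,\ldots,k-1$, it sets
$X_{i+1}=X_i+L_e$, where $e$ minimizes $\rho(X_i+L_e)$ among the candidates not
yet used. Throughout this section we make the assumption of
\cite[Ths.~9 and 10]{SM}: the systemic measure $\rho$ is differentiable, and
\begin{equation}\label{eq:grad}
X\preceq Y\ \Longrightarrow\ \nabla\rho(X)\preceq\nabla\rho(Y)
\qquad (X,Y\in\LL).
\end{equation}

\subsection{Guaranteed Performance Bound}

\begin{lemma}\label{lem:gain}
Let $X\in\LL$, let $B_1,\ldots,B_m$ be Laplacians of graphs that need not be
connected, and put $B=\sum_iB_i$. Then
\begin{equation}\label{eq:gain}
\rho(X)-\rho(X+B)\ \le\ \sum_{i=1}^m\big(\rho(X)-\rho(X+B_i)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $[0,1]$, the function $g(s)=\rho(X+sB)-\sum_i\rho(X+sB_i)$ has derivative
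\[
g'(s)=\sum_{i=1}^m\tr\Big(\big[\nabla\rho(X+sB)-\nabla\rho(X+sB_i)\big]B_i\Big).
\]
Since $B_i\preceq B$, assumption \eqref{eq:grad} makes each term the trace of a
product of two positive semidefinite matrices. Hence $g'\ge0$ and
$g(1)\ge g(0)$, which is \eqref{eq:gain}.
\end{IEEEproof}

\begin{theorem}\label{thm:greedy}
Under assumption \eqref{eq:grad}, the greedy algorithm achieves a
$(1-1/\mathrm e)$-approximation of \eqref{eq:problem}, that is,
\[
\rho(X_k)-\mathbf r_k^*(\varpi)\ \le\
\frac1{\mathrm e}\big(\rho(L)-\mathbf r_k^*(\varpi)\big).
\]
\end{theorem}

\begin{IEEEproof}
Put $\delta_i=\rho(X_i)-\mathbf r_k^*(\varpi)$ and fix an optimal set of links.
After $i<k$ steps, let $S$ consist of its members that are still unused. By
monotonicity, adding all of $S$ to $X_i$ gains at least $\delta_i$. Adding any
one of them gains at most the greedy gain $\delta_i-\delta_{i+1}\ge0$. Since
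$|S|\le k$, Lemma~\ref{lem:gain} gives
\[
\delta_i\ \le\ k\,(\delta_i-\delta_{i+1}).
\]
Therefore $\delta_k\le(1-1/k)^k\delta_0\le\delta_0/\mathrm e$.
\end{IEEEproof}

\subsection{Supermodularity}

Supermodularity was not needed above, but \cite[Th.~9]{SM} follows from the case
$m=2$ of Lemma~\ref{lem:gain}. Let $\G_1\wedge\G_2$ and $\G_1\vee\G_2$ be the
graphs whose link weights are the minimum and the maximum, respectively, of
those in $\G_1$ and $\G_2$. An absent link has weight zero.

\begin{corollary}\label{cor:super}
Under assumption \eqref{eq:grad}, if $\G_1\wedge\G_2$ is connected, then
\[
\rho(L_{\G_1\wedge\G_2})+\rho(L_{\G_1\vee\G_2})\ \ge\
\rho(L_{\G_1})+\rho(L_{\G_2}).
\]
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:gain} with $X=L_{\G_1\wedge\G_2}$ and $B_i=L_{\G_i}-X$.
The identity $\min\{a,b\}+\max\{a,b\}=a+b$ shows that
$X+B_1+B_2=L_{\G_1\vee\G_2}$.
\end{IEEEproof}

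\begin{remark}
Connectedness only ensures that all four values are defined. Suppose that a
disconnected Laplacian $Y$ is assigned the value
$\lim_{\epsilon\downarrow0}\rho(Y+\epsilon M_n)\in(-\infty,\infty]$. Then
Corollary~\ref{cor:super} holds for all graphs: add $\epsilon M_n$ to the four
Laplacians and let $\epsilon\downarrow0$.
\end{remark}

\section{Discussion and Conclusion}

We close by comparing the arguments above with the earlier ones.

\smallskip\noindent\emph{The Fundamental Limit:}
The interlacing proof is already brief, and the saving here is mainly in what
the proof requires. The eigenvectors of the augmented network, the subspace
intersections, and the comparison of ordered spectra are replaced by one
orthogonalization and one average. This is possible because interlacing proves
more than the theorem asks. It yields \eqref{eq:limit} even for nonconvex
functions such as $-\lambda_j$, which our argument does not cover. Convexity is
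part of the definition of a systemic measure, and using it reduces the problem
to the diagonal estimate \eqref{eq:diag}.

\smallskip\noindent\emph{The Greedy Guarantee:}
The usual route derives diminishing returns from the gradient, deduces
supermodularity, and then telescopes over the optimal links inside the theorem
of \cite{NWF}. The derivative in Lemma~\ref{lem:gain} replaces these three
steps. The proof evaluates $\rho$ only at Laplacians of connected graphs, and it
uses neither convexity nor orthogonal invariance.

\appendix[The Domain of a Systemic Performance Measure]

One may read Definition~\ref{def:systemic} narrowly, as a set of requirements
on Laplacian matrices alone. Any proof of \eqref{eq:limit} must then explain why
its right-hand side is defined, a point not addressed in \cite{SM}. The next
lemma does so, and it shows that the narrow reading is equivalent to ours. Its
first step, that every positive list is a Laplacian spectrum, is known
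\cite{DLV}, \cite[Th.~2.5]{FGL}.

\begin{lemma}
Suppose that $\rho:\LL\to\R$ is monotone and convex, and that it takes equal
values on Laplacians with equal spectra. Then $\rho$ extends uniquely to a
function on $\PP$ with Properties 1--3.
\end{lemma}

\begin{IEEEproof}
Let $X\in\PP$ have eigenvalues $0=a_1<a_2\le\cdots\le a_n$. Let $P_m$ be the
matrix $M_m$ padded with zeros to size $n\times n$. It is the Laplacian of the
complete graph on $\{1,\ldots,m\}$ with weights $1/m$. The matrices
$P_2\preceq\cdots\preceq P_n$ are nested orthogonal projections of ranks
$1,\ldots,n-1$. Hence
\[
H=\sum_{i=2}^n(a_i-a_{i-1})\,P_{n+2-i}
\]
is a Laplacian with the same spectrum as $X$, and all its off-diagonal entries
are at most $-a_2/n$. Write $H=UXU^{\T}$ with $U$ orthogonal and $U\one=\one$.
Invariance forces the definition $\rho(X):=\rho(H)$. This extension agrees with
$\rho$ on $\LL$ and depends only on the spectrum.

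If $Y\in\PP$ is close to $X$, then $UYU^{\T}$ has zero row sums and negative
off-diagonal entries, so it belongs to $\LL$. The extension is therefore convex
and monotone on a neighborhood of each point of $\PP$. A function on an interval
that is locally convex is convex, and one that is locally nonincreasing is
nonincreasing. Applying these facts along line segments in $\PP$ gives
Properties 1 and 2.
\end{IEEEproof}

\end{document}
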